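# The Memory Cost of Tree Structure in Memory-Based Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

If the inputs of a memory-based learning system lie in $N$ unit balls of $\Re^k$, a full search of $N$ memory locations finds a representative within distance 1 of every input. In this paper, we determine how many locations a tree-structured system needs in order to find a representative within distance $C$ with probability $1-\epsilon$. Let $D=\min\{k,\log\frac1\epsilon\}$. Our main result is that for $C\ge2$, $0\le\epsilon\le1/2$, and $N\ge D^D$, the worst-case number of leaves is $\Theta(N(1+D/C^2))$, with absolute constants. Binary trees attain this bound. The lower bound holds for trees of any depth that are tailored to the input distribution, even with $2^D$ branches per node. It follows that the tree-structured form of learning by $\epsilon$-covering, with a fixed encoder, costs an extra factor of $\Theta(k)$ in memory in the worst case. It also follows that binary space partitions for $N\ge k^k$ well-separated unit balls have worst-case size $\Theta(kN)$.

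**Keywords:** Memory-based learning, tree-structured vector quantization, covering, binary space partitions, lower bounds.

## 1 MOTIVATION

In this paper, we compare the two ways of organizing memory in the learning model of Lin and Vitter [14]. A *Voronoi system* compares an input with all of its keys and returns the value stored with the nearest one. A *tree-structured system* makes a sequence of such comparisons, each among the keys at one node of a tree, and returns the value stored at a leaf.

Lin and Vitter bound the memory of Voronoi systems by covering and quantization numbers. For instance, their Algorithm LE learns a Lipschitz function with one location for each point of a cover of the input space. For trees they bound the sample size in terms of the size of the tree, but they do not say how large the tree has to be. The difficulty is that a split near the root extends across the whole input space. It may cut through many balls of the cover, and each piece then needs its own memory. This leaves three questions:

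1. Can a cover by $N$ balls always be replaced by a tree with $O(N)$ leaves, whatever the dimension, if the radius may grow by a constant factor?
2. How much is saved if the tree may fail on a small fraction of the inputs?
3. How much is saved by allowing many branches at a node?

Earlier work treats neighboring problems. De Berg [6] showed that disjoint fat objects in a fixed dimension have binary space partitions of linear size, but the constant in his analysis grows exponentially with the dimension. The same is true of approximate Voronoi diagrams (Har-Peled [11]). The classical superlinear lower bounds for binary space partitions, surveyed by Tóth [15], use thin objects such as line segments. Lower bounds for explainable clustering (Dasgupta, Frost, Moshkovitz, and Rashtchian [9]) concern axis-parallel splits. Other work analyzes particular ways of building or learning trees (Dasgupta and Freund [8]; Khanna, Padaki, and Waingarten [13]).

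Closest to our argument is the work of Vander Woude, Dixon, Pavan, Radcliffe, and Vinodchandran [16]. They use the Brunn–Minkowski inequality to show that, for any partition of space into small cells, *some* ball meets many cells. In our problem the balls come first and the partition may be fitted around them. Indeed, the Voronoi partition of disjoint unit balls cuts none of them, so a lower bound must use the hierarchy itself. We know of no earlier superlinear lower bound for trees with arbitrary splits and well-separated unit balls.

Section 2 defines the problem and states our main result. Section 3 constructs small binary trees, and Section 4 proves the matching lower bound. Section 5 applies both to the learning of smooth functions, and Section 6 lists some open problems. Two geometric lemmas are proved in the appendix.

## 2 A MODEL FOR TREE-STRUCTURED COVERING

All norms are Euclidean, and $\log$ is to base 2. We write $B(x,r)$ for the closed ball with center $x$ and radius $r$, and $B$ for $B(0,1)$. Volume is normalized so that $vol(B)=1$. For a closed convex set $K$, let $K^{-r}=\{x\mid B(x,r)\subseteq K\}$. All constants in asymptotic notation are absolute.

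### 2.1 TREE-STRUCTURED SYSTEMS

**Definition 1** A *tree-structured system* $g$ is a finite rooted tree with a key in $\Re^k$ on each branch and a value at each leaf. An input $x$ starts at the root and repeatedly takes the branch with the nearest key, with ties going to the first such branch. The output $g(x)$ is the value at the leaf reached. The *size* of $g$ is its number of leaves. It has *branching* $b$ if no node has more than $b$ branches.

Lin and Vitter count all nodes, which changes the size by at most a factor of 2 once nodes with a single branch are contracted. A binary node can test membership in any closed halfspace.

Choosing the nearest key is the same as choosing the largest of several affine functions of $x$. We call a tree that routes its inputs by arbitrary affine functions in this way an *affine tree*. The restriction of an affine tree to a subspace is again an affine tree.

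### 2.2 THE TREE COVERING PROBLEM

**Definition 2** A tree-structured system $g$ with values in $\Re^k$ is a *$(C,\epsilon)$-tree cover* for a probability measure $P$ if
$$P\{x\mid \|x-g(x)\|>C\}\le\epsilon .$$
Let $\mathcal T_b(N,k,C,\epsilon)$ be the least $s$ such that every $P$ supported on a union of $N$ unit balls in $\Re^k$ has a $(C,\epsilon)$-tree cover with branching $b$ and size at most $s$.

**Theorem 1** *Let $C\ge2$, let $0\le\epsilon\le1/2$, and let $D=\min\{k,\log\frac1\epsilon\}$, where $D=k$ if $\epsilon=0$. If $2\le b\le2^D$ and $N\ge D^D$, then*
$$\mathcal T_b(N,k,C,\epsilon)=\Theta\left(N\left(1+\frac{D}{C^2}\right)\right).$$

The upper bound follows from Theorem 2 below. The lower bound is derived from Theorem 3 in Section 4.5.

## 3 COVERING BY BINARY TREES

Let $S\subset\Re^k$ be a set of $N$ centers, let $C>1$, and let $0\le\epsilon\le1/2$. The construction has two phases. The first confines the relevant centers to smaller and smaller balls, while making only $O(1)$ copies of each center on average. It combines the carving of spherical caps, as used by Andoni and Razenshteyn [1], with exponentially distributed thresholds, as used by Bartal [5]. The second phase finds a nearby center by scanning the remaining centers several times.

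### 3.1 THE CONSTRUCTION

Let $\ell=\log\frac1\epsilon$. There are two modes.

* If $\ell\ge\min\{k,\log 2N\}$, we use the *exact mode*, with $\kappa=\min\{k,\log2N\}$ and margins $h_i=1$.
* Otherwise we use the *approximate mode*, with $\kappa=k$ and margins $h_i=\sqrt{2(\ell+i+6)/k}$.

In both modes we set, for $i\ge0$,
$$R_i=a\kappa h_0(10/9)^i,\qquad \lambda_i=8(3\kappa+i+6)/R_i .$$
Since $h_i\le h_0\sqrt{1+i}$, we can choose the absolute constant $a$ so that
$$h_i\le R_i/30\ \text{ for all } i,\qquad \sum_i\lambda_ih_i\le1. \tag{1}$$
Let $W=R_0$ in the exact mode and $W=(R_0+1)h_0+1$ in the approximate mode. In either case $W=O(\min\{k,\log2N,\ell\})$.

A *stage-$i$ node* carries an anchor $z$ and a list of centers lying in $B(z,R_i)$. It uses unit vectors $u_1,\dots,u_m$, where $m\le5^\kappa$, such that each listed center $c\neq z$ satisfies $\langle u_j,c-z\rangle\ge\frac78\|c-z\|$ for some $j$. If $\kappa=k$, we take a $\frac12$-net of the unit sphere, transformed once and for all by a uniformly random orthogonal map. Otherwise we take the directions from $z$ to the listed centers.

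**Algorithm *TC* (tree covering):**

1. Choose a large $I$ with $S\subseteq B(0,R_I/2)$. The root is a stage-$I$ node with list $S$ and an anchor drawn uniformly from $B(0,R_I/2)$.

2. Expand each stage-$i$ node with $i\ge1$ as follows. Draw independent exponential variables $\xi_1,\dots,\xi_m$ of rate $\lambda_i$, conditioned on all being at most $R_i/8$, and let $\theta_j=\frac34R_i-\xi_j$. A chain of binary tests sends $x$ to exit $j$ for the first $j$ with $\langle u_j,x-z\rangle\ge\theta_j$, and to a default exit if there is no such $j$. The exits are stage-$(i-1)$ nodes.

   We say that test $j$ *touches* a listed center $c$ if $\langle u_j,c-z\rangle\ge\theta_j-h_i$, and *removes* it if $\langle u_j,c-z\rangle\ge\theta_j+h_i$. Exit $j$ has anchor $z+\frac12R_iu_j$ and lists the centers touched by test $j$ and removed by no earlier test. The default exit has anchor $z$ and lists the centers removed by no test.

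3. At a stage-0 node, define for each listed center $c$ the affine function
$$a_c(x)=\|x-z\|^2-\|x-c\|^2=\|c-z\|^2+2\langle c-z,x-c\rangle .$$
Let $\eta=C^2-1$. Form all pairs $(c,\theta)$ with $\theta=\|c-z\|^2-2W+j\eta$ for an integer $0\le j\le 4W/\eta$, and sort them by decreasing $\theta$. A chain of tests sends $x$ to a leaf with value $c$ at the first pair with $a_c(x)\ge\theta$. The last pair takes all remaining inputs.

4. Delete the subtrees that contain no leaf with a value. Delete the unused branch of any constant test, and contract nodes with a single branch.

The new lists lie in the required balls. Writing $R=R_i$, a center listed at exit $j$ has $\langle u_j,c-z\rangle\ge\frac58R-h_i\ge\frac12R$. Its squared distance from the new anchor is therefore at most $\frac34R^2<R_{i-1}^2$. A center listed at the default exit has $\|c-z\|\le\frac87(\frac34R+h_i)\le\frac9{10}R$.

### 3.2 SIZE AND ERROR

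**Theorem 2** *For $I$ sufficiently large, Algorithm TC produces a binary tree $g$ of expected size*
$$O\left(N\left(1+\frac{\min\{k,\log2N,\log\frac1\epsilon\}}{C^2-1}\right)\right)$$
*such that $\mathbf{Pr}\{\|x-g(x)\|>C\}\le\epsilon$ for each $x\in S+B$. In the exact mode we always have $\|x-g(x)\|\le C$ for all $x\in S+B$.*

*Proof:* The conditioning in Step 2 excludes an event of probability at most $5^\kappa e^{-(3\kappa+i+6)}\le e^{-(i+6)}$. Without the conditioning, for all real $s$ and all $y\ge0$ we have
$$\mathbf{Pr}\{\theta_j\le s+y\}\le e^{\lambda_iy}\,\mathbf{Pr}\{\theta_j\le s\}. \tag{2}$$
Thus the probability that $c$ is listed at exit $j$ is at most $e^{2\lambda_ih_i}$ times the probability that test $j$ is the first to remove it. With the conditioning, the expected number of exits that list $c$ is at most $e^{2\lambda_ih_i}/(1-e^{-(i+6)})$. By (1), the product of these factors over all stages is $O(1)$. Each entry of a stage-0 list produces at most $1+4W/\eta$ leaves. This proves the size bound.

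Now let $c\in S$ and $\|x-c\|\le1$. We say that $c$ *serves* $x$ if the stage-0 node reached by $x$ lists $c$ and its anchor $z$ satisfies $|\langle c-z,x-c\rangle|\le W$. In that case some pair $(c,\theta)$ has $a_c(x)-\eta<\theta\le a_c(x)$. The center $c'$ that is output therefore has $a_{c'}(x)>a_c(x)-\eta$, so that $\|x-c'\|^2\le1+\eta=C^2$. Step 4 does not change this output. In the exact mode $c$ always serves $x$, since $h_i=1$ and $W=R_0$.

In the approximate mode, the anchors and the tests of Step 2 do not depend on the lists. For large $I$, we may draw the first anchor from $B(x,R_I/2)$ instead, which changes probabilities by at most $\epsilon/2$. The law of the anchors and tests is then invariant under orthogonal maps fixing $x$. Hence we may assume that $v=c-x$ has a uniformly random direction, independent of them.

For a unit vector $u$, the variable $Z=\langle u,v\rangle$ satisfies the standard bound $\mathbf E[e^{sZ}]\le e^{s^2/(2k)}$. We also have $\lambda_i\le kh_i$, since $\lambda_ih_i\le1\le kh_i^2$. Therefore,
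$$\mathbf{Pr}\{Z>h_i\}\le\mathbf E\left[e^{\lambda_i(Z-h_i)}\mathbf 1_{Z>h_i}\right]\le\mathbf E\left[e^{kh_i(Z-h_i)}\right]\le e^{-(\ell+i+6)}. \tag{3}$$

The input $x$ can lose $c$ at stage $i$ in two ways.

* The test at which $x$ exits does not touch $c$. By (3) and symmetry, this has probability at most $e^{-(\ell+i+6)}$.
* Some test that $x$ performs and fails removes $c$. For test $j$, this requires $Z_j=\langle u_j,v\rangle>h_i$. Given $v$ and the earlier stages, and without the conditioning, (2) bounds the probability by
$$\sum_j\mathbf{Pr}\{x\text{ takes exit }j\}\;e^{\lambda_i(Z_j-h_i)}\mathbf 1_{Z_j>h_i}.$$
Averaging over $v$ and restoring the conditioning gives at most $2e^{-(\ell+i+6)}$.

If $c$ is never lost, the last anchor $z$ has $\|x-z\|\le R_0+1$. Moreover, $|\langle c-z,x-c\rangle|\le|\langle x-z,v\rangle|+1$. By (3), the probability that $c$ is never lost and this quantity exceeds $W$ is at most $2e^{-(\ell+6)}$. All these probabilities sum to at most $4e^{-(\ell+6)}\le\epsilon/2$. □

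## 4 A LOWER BOUND FOR TREE-STRUCTURED SYSTEMS

In this section we prove the following theorem, which allows any branching.

**Theorem 3** *For every $d\ge1$ and $C\ge2$ there is a set $S\subset B(0,d)\subset\Re^d$ of $n$ centers, where $1\le n\le d^d$, with pairwise distances greater than $4C$ and with the following property. Consider an affine tree with branching $b\geq 2$, of which $M$ leaves are labeled by centers. Draw $c$ uniformly from $S$ and $x$ uniformly from $B(c,1)$. If $x$ reaches a leaf labeled $c$ with probability at least $1-2^{-5d}$, then*
$$M=\Omega\left(\frac{nd}{C^2\,b^{4/d}}\right).$$

The idea is as follows. A path in a tree can make only a limited number of deep cuts. Hence the thick cells at a given level have a short description, too short to be fitted to a random set of centers. These cells cut the balls about as often as cells chosen in advance would, which multiplies the total thickness of the pieces from one level to the next. The tree can escape this growth only by shaving off thin pieces, and it takes many thin pieces to use up a ball.

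By deleting unused branches, we may assume that no two affine functions at a node differ by a constant. The *cell* $K_v$ of a node $v$ is the intersection of the closed halfspaces along the path to $v$, with at most $b-1$ halfspaces for each step. Up to a null set, it is the set of inputs that reach $v$. The interior of a cell is disjoint from the cells of its siblings.

Let $M_c$ be the number of leaves labeled $c$. We call $c$ *clean* if the points of $B(c,1)$ that do not reach such a leaf have volume less than $16^{-d}$. By Markov's inequality, all but $2^{-d}n$ centers are clean. In particular, $M\ge n/2$. We shall use the following fact repeatedly:

$(*)$ If $c$ is clean and $vol(K_v\cap B(c,1))\ge16^{-d}$, then the subtree of $v$ has a leaf labeled $c$.

### 4.1 THE THICKNESS OF CELLS

Kadets [12] proved that the inradii of convex bodies covering a convex body sum to at least its inradius. We need a version that tolerates a small uncovered volume.

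**Definition 3** Let $K$ be closed and convex, and let $0<\rho\le1$ and $\beta>0$. The *thickness* $\tau(K,x;\rho,\beta)$ is the length of the interval
$$\{r\in(0,\rho)\mid vol(K^{-r}\cap B(x,\rho-r))\ge\beta\}.$$

This interval is either empty or has left endpoint 0.

**Lemma 1** *Let $\Gamma\geq 2$, let $c$ be clean with $M_c\le\Gamma/2$, and let $\beta\ge2\cdot16^{-d}$. Let $F$ be a set of nodes in the subtree of $v$ that meets each path from $v$ to a leaf exactly once. Then we have*
$$\tau(K_v,c;\rho,\beta)\le2\sum_{v'\in F}\tau(K_{v'},c;\rho,\beta/\Gamma).$$

*Proof:* Let $K_1,\dots,K_m$ be the cells of those nodes of $F$ whose subtrees have a leaf labeled $c$, so that $m\le\Gamma/2$. If $m=0$, the left side is zero by $(*)$. Otherwise suppose that the inequality fails. Choose $r_i>\tau(K_i,c;\rho,\beta/\Gamma)$ such that $r=2\sum_i r_i<\tau(K_v,c;\rho,\beta)$.

The set $E=K_v^{-r}\cap B(c,\rho-r)$ has volume at least $\beta$. Lemma 6 in the appendix gives a set
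$$E'\subseteq E+\tfrac r2B\subseteq K_v\cap B(c,\rho-\tfrac r2)$$
of the same volume, each point of which either lies in some $K_i^{-r_i}$ or lies in the interior of no $K_i$. Since $r_i\le r/2$, the points of the first kind have volume less than $m\beta/\Gamma\le\beta/2$. Almost no point of the second kind reaches a leaf labeled $c$, so these also have volume less than $\beta/2$. This is a contradiction. □

### 4.2 SHORT DESCRIPTIONS OF THICK CELLS

**Lemma 2** *Let $d\geq 2$, $1/d\le t\le1$, $b\ge2$, and $p\ge1$. There is a family $\mathcal K$ of finite lists of compact convex sets, with*
$$\ln|\mathcal K|\le d^{O(1)}\,p\,b^2\,(50d/t)^{d/2},$$
*that has the following property. In any affine tree on $\Re^d$ with branching $b$, let $T$ be a set of internal nodes formed by at most $p$ paths from the root. Let $F$ be the set of nodes outside $T$ whose parents are in $T$. Then there are compact convex sets $Q_v$, for $v\in F$, such that*
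$$K_v^{-2t}\cap B(0,2d)\subseteq Q_v\subseteq K_v, \tag{4}$$
*and the nonempty ones form a list in $\mathcal K$.*

*Proof:* We first round halfspaces. Given $H=\{x\mid\langle u,x\rangle\le s\}$ with $\|u\|=1$, replace $u$ by a nearest point of a fixed $\frac t{8d}$-net of the sphere. Replace $s$ by a multiple of $t/2$ within $t/4$ of $s-3t/2$. Let $\widehat H$ be the intersection of the resulting halfspace with $B(0,2d)$. Then
$$H^{-2t}\cap B(0,2d)\subseteq\widehat H\subseteq H^{-t},$$
and there are only $d^{O(d)}$ possible sets $\widehat H$.

For each of the $p$ paths, we scan its halfspaces in order, starting with $Z=B(0,2d)$. If $Z\subseteq H$, we skip $H$. Otherwise we *keep* $H$ and replace $Z$ by $Z\cap\widehat H$. Let $Z_{v'}$ be the current set on arrival at a node $v'$. Then
$$K_{v'}^{-2t}\cap B(0,2d)\subseteq Z_{v'}\subseteq K_{v'}.$$

When we keep the $i$th halfspace $H_i$, with outer unit normal $u_i$, there is a point $x_i\in Z\setminus H_i$. All later such points lie in $H_i^{-t}$, so $\langle u_i,x_i-x_l\rangle\ge t$ for $l>i$. By Lemma 7 in the appendix, we keep at most $q=(20d/t)(50d/t)^{d/2}$ halfspaces on the path.

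Assign each $v\in F$ to one path that contains its parent $v'$. Call $v'$ *active* if it ends that path, or if a halfspace is kept on the step from $v'$ to its successor $v''$.

* If $v'$ is active, let $Q_v$ be the intersection of $Z_{v'}$ with the rounded halfspaces of the step from $v'$ to $v$. Then (4) holds.
* If $v'$ is not active, then $Z_{v'}\subseteq K_{v''}$. The set $K_v^{-2t}\cap B(0,2d)$ lies both in $K_{v''}$ and in the interior of $K_v$, so it is empty. We let $Q_v=\emptyset$.

Each path has at most $q+1$ active nodes. Its nonempty sets $Q_v$ are thus specified by the sequence of kept rounded halfspaces together with at most $(q+1)b$ records. Each record consists of a position in that sequence and fewer than $b$ rounded halfspaces. This takes $O(qb^2d\log d)$ bits for each path. □

### 4.3 CHOOSING THE CENTERS

Let $A$ be a large absolute constant, and let
$$t_0=AC^2b^{4/d}/d .$$
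Our goal is to show that $M=\Omega(n/t_0)$. Since $M\ge n/2$, only the values of $b$ with $t_0<1$ matter, and there are fewer than $d^d$ of them. If $d\le AC^2$ there are none, and a single center suffices. We therefore assume that $d>AC^2$. By increasing $A$ we can make $d$ as large as we need. Below, $o(1)$ refers to $d\to\infty$, uniformly in $b$ and $C$.

Let $t_j=4^jt_0$, and let $J$ be the least index with $t_J\ge1$. Then $2^J\le2\sqrt{d/A}/C$, and in particular $J\le\log d$. Let $\Gamma=2d^{J+2}$, and for $0\le j\le J$ let
$$\alpha_j=2^{-(j+8)d},\qquad\beta_j=8^{-d}\,\Gamma^{-(j+1)},\qquad\Delta_j=2^{-j-3},\qquad\rho_j=\tfrac12-2^{-j-2}.$$
Thus $\rho_0=1/4$ and $\rho_{j+1}=\rho_j+\Delta_j$. Since $\Gamma^{J+1}=2^{O(\log^3d)}$, we have $\beta_j\ge2\cdot16^{-d}$.

For $j<J$, let $\mathcal K_{b,j}$ be the family of Lemma 2 with $t=t_j$ and $p=d/\alpha_j$. The factors involving $b$ and $j$ cancel, and we get
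$$\ln|\mathcal K_{b,j}|\le d^{O(1)}\left(2^8\sqrt{50/A}\;\frac dC\right)^d. \tag{5}$$

Let $\mu$ be the uniform probability measure on $B(0,d)$. We attach three functions to each list $(Q_v)$ in $\mathcal K_{b,j}$. Let $m=d^{j+1}$. We say that $x$ *sees* $Q_v$ if $vol(Q_v\cap B(x,1))\ge\beta_j$. Let $G$ be the set of points of $B(0,d-1+\rho_j)$ that see at most $m$ members of the list. Let $E_v$ be the set of points of $G$ that see $Q_v$, and call $v$ *large* if $\mu(E_v)>2\alpha_j$. We define
$$
\begin{aligned}
\varphi(x)&=\mathbf 1_G(x)\sum_v\tau(Q_v,x;\rho_j,\beta_j),\\
\psi(x)&=\mathbf 1_{G+\Delta_jB}(x)\sum_v\tau(Q_v,x;\rho_{j+1},\beta_j),\\
\chi(x)&=\sum_{v\text{ large}}\mathbf 1_{E_v}(x).
\end{aligned}
$$
All three take values in $[0,m]$. For $\psi$, this holds because $B(x,\rho_{j+1})\subseteq B(x',1)$ whenever $\|x-x'\|\le\Delta_j$. The sets involved are $\sigma$-compact, and hence measurable.

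The next lemma is where we use the Brunn–Minkowski argument of [16].

**Lemma 3** *We have $\int\psi\,d\mu\ge16\int(\varphi-\chi)\,d\mu$.*

*Proof:* Suppose that $v$ is not large. For $0<r<\rho_j$, let
$$E_{v,r}=\{x\in G\mid vol(Q_v^{-r}\cap B(x,\rho_j-r))\ge\beta_j\}.$$
This is a subset of $E_v$, so its volume is at most $2\alpha_jd^d\le(d\Delta_j/16)^d$. The Brunn–Minkowski inequality states that $vol(E+\Delta B)^{1/d}\ge vol(E)^{1/d}+\Delta$ for nonempty $E$. Therefore,
$$vol(E_{v,r}+\Delta_jB)\ge(1+16/d)^d\,vol(E_{v,r})\ge16\,vol(E_{v,r}).$$
Each point $y$ of $E_{v,r}+\Delta_jB$ lies in $G+\Delta_jB\subseteq B(0,d)$ and satisfies $vol(Q_v^{-r}\cap B(y,\rho_{j+1}-r))\ge\beta_j$. Integrating over $r$, we see that $v$ contributes at least 16 times as much to $\int\psi\,d\mu$ as to $\int\varphi\,d\mu$. The large $v$ together contribute at most $\chi$ to $\varphi$. □

We write $\hat{\mathbf E}_S(f)$ for the average of a function $f$ over $S$.

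**Lemma 4** *There is a set $S\subset B(0,d)$ of size $n$, where $(d/(32C))^d\le n\le d^d$, with pairwise distances greater than $4C$, such that*
$$\left|\hat{\mathbf E}_S(f)-\int f\,d\mu\right|\le2^{1-d}$$
*when $f$ is the indicator of $B(0,d-1)$, and when $f$ is any of the functions $\varphi/m$, $\psi/m$, $\chi/m$ of any list in any $\mathcal K_{b,j}$.*

*Proof:* Draw $n_0=\lfloor(d/(16C))^d\rfloor$ points independently from $\mu$. If $A$ is large, then by (5) there are at most $\exp(n_04^{-d})$ functions to consider. By Hoeffding's inequality, the probability that some average deviates from its mean by more than $2^{-d}$ is at most $2\exp(-n_04^{-d})<1/2$.

The expected number of points that have another point within distance $4C$ is at most $n_0^2(4C/d)^d\le n_04^{-d}$. With probability greater than $1/2$ there are at most $n_02^{-d}$ such points. We take an outcome in which both estimates hold, and delete these points. This changes each average by at most $2^{-d}$. □

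### 4.4 THE GROWTH OF THICKNESS

Fix this set $S$ and a tree as in Theorem 3. We may assume that $M\le dn$.

A node is *$j$-heavy* if its subtree has more than $\alpha_jn$ labeled leaves. The root is $j$-heavy, since $M\ge n/2$. No leaf is $j$-heavy for $j\le J$, since $2^{J+8}\le d/(32C)$ gives $\alpha_jn\ge1$. Let $F_j$ be the set of nodes that are not $j$-heavy but have a $j$-heavy parent. Every path from the root to a leaf meets $F_j$ exactly once, and it meets $F_{j+1}$ no earlier. We define
$$w_j(c)=\sum_{v\in F_j}\tau(K_v,c;\rho_j,\beta_j),\qquad U_j=\frac1n\sum_{c\in S,\ \|c\|\le d-1+\rho_j}\min\{w_j(c),d^j\}.$$

**Lemma 5** *For $0\le j<J$, we have $U_j\le\frac18U_{j+1}+4t_jM/n+o(1)$.*

*Proof:* The lowest $j$-heavy nodes have disjoint subtrees, so there are at most $M/(\alpha_jn)\le d/\alpha_j$ of them. Lemma 2 therefore gives sets $Q_v$, for $v\in F_j$, whose nonempty members form a list in $\mathcal K_{b,j}$. Let $\varphi,\psi,\chi$ be the functions of this list. Since $m2^{-d}=o(1)$, their averages over $S$ are within $o(1)$ of their integrals. For the same reason, the centers that are not clean contribute $o(1)$ to these averages and to $U_j$.

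First we bound $\chi$. By $(*)$, a set $E_v$ contains at most $\alpha_jn$ clean centers, since $v$ is not $j$-heavy. If $v$ is large, this number is less than $\mu(E_v)n/2$. Therefore,
$$\int\chi\,d\mu\le\hat{\mathbf E}_S(\chi)+o(1)\le\frac12\int\chi\,d\mu+o(1),$$
and so $\int\chi\,d\mu=o(1)$. Lemma 3 now gives
$$\hat{\mathbf E}_S(\psi)\ge16\,\hat{\mathbf E}_S(\varphi)-o(1). \tag{6}$$

Next we compare $\varphi$ with $U_j$. Let $c$ be clean, with $M_c\le m$ and $\|c\|\le d-1+\rho_j$. By $(*)$, we have $c\in G$, and at most $M_c$ terms of $w_j(c)$ are nonzero. By (4),
$$K_v^{-(r+2t_j)}\cap B(c,\rho_j-r-2t_j)\subseteq Q_v^{-r}\cap B(c,\rho_j-r).$$
Thus replacing $K_v$ by $Q_v$ lowers a term by at most $2t_j$, and $\varphi(c)\ge w_j(c)-2t_jM_c$. There are at most $M/m$ centers with $M_c>m$. They contribute at most $d^jM/(mn)\le t_jM/n$ to $U_j$. Hence
$$\hat{\mathbf E}_S(\varphi)\ge U_j-3t_jM/n-o(1). \tag{7}$$

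Finally we compare $\psi$ with $U_{j+1}$. Let $c$ be clean, with $M_c\le\Gamma/2$. Since $Q_v\subseteq K_v$, applying Lemma 1 to each $v\in F_j$ gives $\psi(c)\le2w_{j+1}(c)$. We also have $\psi(c)\le d^{j+1}$, and $\psi(c)=0$ unless $\|c\|\le d-1+\rho_{j+1}$. The centers with $M_c>\Gamma/2$ contribute at most $2mM/(\Gamma n)\le t_jM/n$ to $\hat{\mathbf E}_S(\psi)$. Hence
$$\hat{\mathbf E}_S(\psi)\le2U_{j+1}+t_jM/n+o(1). \tag{8}$$

The lemma follows from (6), (7), and (8). □

### 4.5 PROOFS OF THE LOWER BOUNDS

*Proof of Theorem 3:* The cell of the root is $\Re^d$, and $\tau(\Re^d,c;\frac14,8^{-d})=\frac18$. By Lemma 1, every clean center with $M_c\le\Gamma/2$ has $w_0(c)\ge\frac1{16}$. All but $o(n)$ centers are of this kind. By Lemma 4, a fraction $1/e-o(1)$ of the centers lie in $B(0,d-1)$. Thus $U_0\ge1/50$.

At the other end, $(*)$ gives $w_J(c)\le M_c$ for clean $c$, so $U_J\le M/n+o(1)$. We iterate Lemma 5 and use $8^{-J}\le4^{-J}\le t_0$ to get
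$$\frac1{50}\le\left(\sum_{j<J}8^{-j}\cdot4\cdot4^jt_0+8^{-J}\right)\frac Mn+o(1)\le9t_0\frac Mn+o(1).$$
Therefore $M\ge n/(900\,t_0)$. □

*Proof of Theorem 1:* Only the lower bound remains. The uniform measure on $N$ points that are more than $2C$ apart requires $N/2$ leaves, so we may assume that $D\ge12$. Let $d=\lfloor D/6\rfloor$. Then $d\ge D/12$, $b^{4/d}=O(1)$, and $\epsilon\le2^{-6d}$.

Let $S$ be the set of Theorem 3, and note that $n\le N$. In a $d$-dimensional subspace of $\Re^k$, place $\lfloor N/n\rfloor$ translates of $S$ so that all centers are more than $4C$ apart. Let $P$ be uniform on the union of the $d$-dimensional unit balls around these centers.

Given a $(C,\epsilon)$-tree cover for $P$, restrict it to the subspace. Label a leaf by $c$ if its value is within $C+1$ of $c$. No leaf gets two labels, and an input in $B(c,1)$ that is within $C$ of its output reaches a leaf labeled $c$. For at least half of the translates, the conditional probability of failure is at most $2\epsilon\le2^{-5d}$. By Theorem 3, each of these translates labels $\Omega(nd/C^2)$ leaves. The total is $\Omega(ND/C^2)$. □

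A *binary space partition* for a set of balls is a binary tree of halfspace tests in which the interior of each leaf cell meets at most one ball.

**Corollary 1** *Consider $N$ unit balls whose centers are at least 3 apart. In $\Re^k$ with $N\ge k^k$, the worst-case size of a smallest binary space partition is $\Theta(kN)$. If the dimension is unrestricted, it is $O(N\log N)$ and $\Omega(N\log N/\log\log N)$.*

*Proof:* For the upper bounds, apply Theorem 2 with $C=3/2$ and $\epsilon=0$. For the lower bounds, apply Theorem 3 with $C=b=2$ to $\lfloor N/n\rfloor$ distant translates of $S$, adding distant balls to make the number exactly $N$. We take $d=k$ in the first case, and the largest $d$ with $d^d\le N$ in the second. □

## 5 LEARNING SMOOTH FUNCTIONS BY TREES

We now return to the model of [14]. Examples have the form $(x,f(x))$, where $x$ is drawn from an unknown measure $P_X$ on $X\subset\Re^k$ and $f:X\to Y$ has Lipschitz bound $K$ everywhere. Let $M_Y$ be the diameter of $Y$, and let $0<\epsilon,\delta<1/2$. The goal is to find, with probability at least $1-\delta$, a system $g$ with
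$$\mathbf{er}_P(g)=\mathbf E\|g(x)-f(x)\|\le\epsilon M_Y.$$
Let $r=\epsilon M_Y/(4K)$. Given an $r$-cover of $X$ of size $N$, Algorithm LE of [14] achieves this with a Voronoi system of size $N$.

### 5.1 LEARNING BY TREE COVERING

**Algorithm *LT* (learning by tree covering):**

1. Apply Algorithm TC to the $r$-cover, with $r$ as the unit of length, $C=3/2$, and failure probability $\epsilon\delta/32$. Repeat until the size $s$ is at most twice the bound of Theorem 2. The *core* of a leaf is the set of inputs that reach it and lie within $3r/2$ of its center.

2. Draw $\lceil\frac{8s}\epsilon\ln\frac{2s}\delta\rceil$ examples. At each leaf, store the value of an example in its core, or an arbitrary point of $Y$ if there is none.

**Theorem 4** *Algorithm LT outputs a binary tree $g$ of size $O(N\min\{k,\log2N,\log\frac1{\epsilon\delta}\})$. With probability at least $1-\delta$, it satisfies $\mathbf{er}_P(g)\le\epsilon M_Y$.*

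*Proof:* Step 1 conditions on an event of probability at least $1/2$. The expected measure of the inputs outside all cores is therefore at most $\epsilon\delta/16$. With probability at least $1-\delta/2$, this measure is at most $\epsilon/8$.

With probability at least $1-\delta/2$, every core of measure at least $\epsilon/(8s)$ contains an example. The other cores have total measure at most $\epsilon/8$. On a core that contains an example, the error is at most $3rK=\frac34\epsilon M_Y$. Elsewhere it is at most $M_Y$. □

If Step 1 is run in the exact mode, then a single encoder of size $O(kN)$ works for every $f$ and $P_X$, as in Algorithm LE.

### 5.2 LIMITS ON TREE-STRUCTURED LEARNING

The first part of the next theorem shows that this size is optimal for a fixed encoder. The second part applies to every learning algorithm, and compares trees with the best Voronoi system for the same target.

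**Theorem 5**

*(a) For $N\ge k^k$, there is a compact $X\subset\Re^k$ with an $r$-cover of size at most $N$ such that the following holds for $Y=[0,M_Y]$. Suppose that a fixed tree with branching $2^k$ can be given leaf values with error at most $\epsilon M_Y$ for every $P_X$ and every $f$ with Lipschitz bound $K$. Then the tree has size $\Omega(kN)$.*

*(b) Let $\epsilon=2^{-6k}$. There are $X,Y\subset\Re^k$, a measure $P_X$, and a function $f$ with Lipschitz bound 2 for which a Voronoi system of some size $n\le k^k$ has error zero, while every tree-structured system with branching $b$ and error at most $\epsilon M_Y$ has size $\Omega(n\,b^{-4/k}\log\frac1\epsilon)$.*

*Proof:* (a) Scale so that $r=1$. Let $X$ be the support of the measure used in the proof of Theorem 1, with $C=8$ and failure probability 0. Suppose that $x,x'\in X$ reach the same leaf and $\|x-x'\|>8$. Let $P_X$ be uniform on these two points, and let $f(y)=\min\{K\|y-x\|,M_Y\}$. Every choice of leaf values then has error at least $f(x')/2>\epsilon M_Y$, which is a contradiction. Hence storing at each leaf a point of $X$ that reaches it, if there is one, gives an $(8,0)$-tree cover. Its size is $\Omega(kN)$.

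(b) Take $S$ from Theorem 3 with $d=k$ and $C=2$. Let $P_X$ be uniform on $X=S+B$, let $Y=B(0,k)$, and let $f(x)=c$ on $B(c,1)$. This function has Lipschitz bound 2, and the Voronoi system with keys $S$ computes it exactly.

Given a tree $g$, label a leaf by $c$ if its value is at distance less than 4 from $c$. If $\mathbf{er}_P(g)\le2k\epsilon$, then by Markov's inequality an input fails to get its label with probability at most $k\epsilon/2\le2^{-5k}$. Theorem 3 now gives the bound. □

In part (b), even a tree with $n^{1/5}$ branches per node needs $\Omega(nk^{1/5})$ leaves. Linear size thus requires a node that searches polynomially many keys.

### 5.3 SUMMARY

Table 1 compares the two kinds of system.

| Task | Full search | Binary tree |
|---|---|---|
| distance $C$ for all inputs | $N$ | $\Theta(N(1+k/C^2))$ |
| distance $C$ with probability $1-\epsilon$ | $N$ | $\Theta(N(1+\min\{k,\log\frac1\epsilon\}/C^2))$ |
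| separating unit balls with centers at least 3 apart | $N$ | $\Theta(kN)$ |
| learning with a fixed encoder | $N$ | $\Theta(kN)$ |

*Table 1: Worst-case memory size for inputs covered by $N\ge k^k$ balls in $\Re^k$, where $C\ge2$.*

## 6 CONCLUSIONS

We have determined, up to an absolute constant and for all sufficiently large covers, the memory needed to replace a full search by a tree. At constant distortion the overhead is the smaller of the dimension $k$ and $\log\frac1\epsilon$. Branching that is exponential in this quantity does not remove it. For trees that never fail and have branching at most $2^k$, linear size can be guaranteed exactly when the radius may grow by a factor of order $\sqrt k$.

Several questions remain. When the dimension is unrestricted, the bounds in Corollary 1 differ by a factor of $\log\log N$. The trees of Algorithm TC are small but deep, and we do not know whether the same size is possible with fast search. Finally, our benchmark is the covering number. The results here do not determine the tree size needed to match the quantization number of [14], which is defined by average distance.

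## Appendix: Two Geometric Lemmas

The first lemma is a volume form of the theorem of Kadets [12]. Its proof uses the maximization argument of Bang [4]. Balitskiy [3] gives a related common extension of their two theorems.

**Lemma 6** *Let $K_1,\dots,K_m\subseteq\Re^d$ be finite intersections of closed halfspaces, let $r_1,\dots,r_m>0$, and let $E$ be a Borel set. There is a Borel set $E'\subseteq E+(\sum_ir_i)B$ with $vol(E')=vol(E)$ such that, for every $y\in E'$ and every $i$, either $y\in K_i^{-r_i}$ or $y$ is not in the interior of $K_i$.*

*Proof:* For each $i$ we allow the following choices of a pair $(w_i,a_i)$. One choice is $(0,0)$. In addition, each halfspace $\langle u,\cdot\rangle\le s$ defining $K_i$, with $\|u\|=1$, gives the choice $(r_iu,\ r_is-r_i^2/2)$. For a point $x$, make the choices that maximize
$$\frac12\Big\|x+\sum_iw_i\Big\|^2-\sum_ia_i,$$
breaking ties in a fixed order. Let $y=y(x)=x+\sum_iw_i$.

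If $w_i=r_iu$, then comparison with the choice $(0,0)$ gives $\langle u,y\rangle\ge s$, so $y$ is not in the interior of $K_i$. If $w_i=0$, then comparison with each other choice gives $\langle u,y\rangle\le s-r_i$, so $y\in K_i^{-r_i}$.

Adding the optimality inequalities for two points $x$ and $x'$ gives
$$\langle x-x',\,y(x)-y(x')\rangle\ge\|x-x'\|^2.$$
Thus the map $y$ is injective. It is a translation on each of finitely many Borel sets, so it preserves volume. We take $E'=y(E)$. □

The second lemma bounds a convexified packing number, in the sense of Artstein, Milman, Szarek, and Tomczak-Jaegermann [2]. Its proof adapts the method of Dudley [10] and of Bronshteyn and Ivanov [7] for approximating convex bodies.

**Lemma 7** *Let $0<t\le R$ and $x_1,\dots,x_q\in B(0,R)\subset\Re^d$. Suppose that there are unit vectors $u_i$ with $\langle u_i,x_i-x_l\rangle\ge t$ whenever $l>i$. Then $q\le(10R/t)(25R/t)^{d/2}$.*

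*Proof:* The ball $B(0,2R)$ contains a $\sqrt{Rt}$-net of size at most $(1+4\sqrt{R/t})^d\le(25R/t)^{d/2}$. Assign each $i$ to a net point $y$ within $\sqrt{Rt}$ of $x_i+Ru_i$. For $l>i$ and $w=x_i-x_l$, we have
$$\|y-x_l\|^2-\|y-x_i\|^2=\|w\|^2+2\langle y-x_i,w\rangle\ge\|w\|^2+2Rt-2\sqrt{Rt}\,\|w\|\ge Rt.$$
These squared distances lie in $[0,9R^2]$. Hence at most $1+9R/t\le10R/t$ indices are assigned to any one net point. □
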